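# Simulating Many Normalizing Constants: From the Optimal Path to the Achievable Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelman and Meng found the smallest variance with which path sampling can estimate one log ratio of normalizing constants. Their optimal path depends on the ratio being sought, and they asked what error can really be achieved. We study this question for $K$ ratios at once and a finite number $n$ of draws. We assume that exact draws can be made from any unnormalized density formed from the given ones, and that a bound $B$ on the absolute log ratios is known. Two numbers govern the answer: a many-density version $\sigma$ of the $L^1$ distance, and the integral $M$ of the pointwise maximum of the normalized densities. Let $\ell=\log\{(K+1)Bn\}$. For each small $\rho>0$ we construct a procedure that knows no normalizing constant and, once $n\ge C_\rho M\ell$, estimates every log ratio with root mean squared error at most $\{1+O(\rho)\}\sigma/\sqrt n+C_\rho M\sqrt\ell/n$. For procedures that learn about the base measure only through draws, we prove local minimax lower bounds around every family. They show that the constant $\sigma$ is exact and, when $n\ge M\ge3/2$, that a term of order $M/n$ is unavoidable. On any grid along a path of Fisher length $L>0$ we have $\sigma^2<L^2$ and $\sigma^2\le2L$, whereas path sampling has variance at least $L^2/n$ for the endpoints alone.

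*Key words and phrases:* Adaptive importance sampling, free energy, local minimax bound, multiplicative weights, path sampling, Shtarkov integral, umbrella sampling.

## 1. THE NEED FOR MANY NORMALIZING CONSTANTS AT ONCE

A simulation is often asked for more than one normalizing constant. A likelihood surface with missing data has one for each parameter value, a Bayesian sensitivity analysis has one for each prior, and a free energy profile has one for each thermodynamic state. In each case we have nonnegative functions $q_0,\ldots,q_K$, with $K\ge1$, and a base measure $\mu$. We write

$$z_k=\int q_k\,d\mu\in(0,\infty),\qquad p_k=\frac{q_k}{z_k},\qquad \lambda_k=\log\frac{z_k}{z_0},$$

and we wish to estimate $\lambda_1,\ldots,\lambda_K$. The number $K$ can be very large, as it is for a fine grid in several parameters.

For $K=1$, Gelman and Meng (1998, Lemma 2 and equation (51)) minimized the variance of path sampling over all paths joining $q_0$ to $q_1$. With $n$ independent draws the minimum is

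$$\frac{16\alpha_H^2}{n},\qquad\text{where}\quad 2\alpha_H=\arccos\int\sqrt{p_0p_1}\,d\mu. \tag{1}$$

The minimizing path involves the unknown constants. They warned that learning it adaptively might increase the variance, and they left open the problem of finding the smallest achievable error.

This paper has three aims. The first is to replace (1) by a bound that holds for any number of densities, at an explicit finite sample size, and without knowledge of the constants (Section 4.1). For given $\sigma$ and $M$, the number of densities enters only through its logarithm. The second is to prove lower bounds against all adaptive ways of choosing the sampling densities (Section 4.2). The third is to give the procedure that attains the upper bound (Section 5).

For families that are not tightly clustered, the resulting picture has three ranges, up to logarithmic factors. Below $M$ draws the error cannot be made small. Between $M$ and $M^2/\sigma^2$ draws it is of order $M/n$. Beyond that point it is asymptotic to $\sigma/\sqrt n$. The middle range cannot be seen from asymptotic variances, and it bears out the concern of Gelman and Meng that an optimal design may be out of reach.

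Section 2 sets out the framework and Section 3 discusses earlier work. The longer proofs are in the Appendix.

## 2. A GENERAL FRAMEWORK FOR ADAPTIVE SIMULATION

### 2.1 Procedures and Their Errors

A *procedure* makes at most $n$ draws. Before draw $t$ it chooses a nonnegative function $w_t$, measurably in the earlier draws and in its own random numbers. It then receives an exact draw $\omega_t$ from the distribution proportional to $w_t\,d\mu$. It is not told $\int w_t\,d\mu$, and if this integral is zero or infinite it receives a blank. At the end it reports $\hat\lambda_1,\ldots,\hat\lambda_K$. Its error, which includes any bias, is

$$e_n(\mu)=\max_{1\le k\le K}\{E_\mu(\hat\lambda_k-\lambda_k)^2\}^{1/2}.$$

Exact draws from freely chosen densities are also the premise of (1).

A lower bound requires something to be unknown. Following Kong, McCullagh, Meng, Nicolae and Tan (2003), we let the procedure know the functions $q_k$ but not the measure $\mu$. Replacing $\mu$ by $h\mu$ amounts to multiplying every $q_k$ by a common factor $h$. The model therefore covers importance sampling, bridge sampling, umbrella sampling, and path sampling along the geometric path or an estimated optimal path. It does not cover quadrature or other direct uses of $\mu$.

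Integrals are with respect to $\mu$ unless another measure is shown. The letter $C$ denotes absolute constants.

### 2.2 Two Measures of the Spread of a Family

Put $f_k=p_k-p_0$ and $\bar p=\max_{0\le k\le K}p_k$. For a probability vector $\nu$ on $\{1,\ldots,K\}$, let $g_\nu=(\sum_k\nu_kf_k^2)^{1/2}$. Define

$$\sigma=\max_\nu\int g_\nu,\qquad M=\int\bar p. \tag{2}$$

When $K=1$ we have $\sigma=\|p_1-p_0\|_1$. The number $M\in[1,K+1]$ is an effective count of distinct densities. It is known as the Shtarkov integral in coding theory (Shtarkov, 1987) and as the total sensitivity in the approximation of integrals (Langberg and Schulman, 2010).

If all draws come from one density $\pi$ that is positive wherever $\bar p$ is, the ratio importance sampling estimator of $\lambda_k$ has asymptotic variance $n^{-1}\int f_k^2/\pi$ (Chen and Shao, 1997). The following routine duality shows that $\sigma^2/n$ is the best value of the largest of these variances.

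**LEMMA 1.** *With $0/0=0$ and the minimum taken over probability densities,*

$$\sigma^2=\min_\pi\max_k\int\frac{f_k^2}{\pi}.$$

*Moreover, with $F=\max_k|f_k|$,*

$$\max_k\|f_k\|_1\le\sigma\le M,\qquad \sigma^2\le\|F\|_1\max_k\|f_k\|_1\le2M. \tag{3}$$

**PROOF.** We may assume $\sigma>0$. The Cauchy–Schwarz inequality gives $(\int g_\nu)^2\le\int g_\nu^2/\pi\le\max_k\int f_k^2/\pi$.

For the reverse inequality, let $g=g_\nu$ attain the maximum in (2). The function $t\mapsto\{(1-t)g^2+tf_k^2\}^{1/2}$ is concave, so its difference quotients at zero increase to $(f_k^2/g-g)/2$ as $t\downarrow0$. Their integrals are nonpositive. Monotone convergence gives $\int f_k^2/g\le\sigma$, and we take $\pi=g/\sigma$.

For (3), take $\nu$ to be a point mass, use $g_\nu\le F\le\bar p$, and take $\pi=F/\|F\|_1$. □

## 3. FROM ONE RATIO TO MANY

### 3.1 A Single Ratio

For $K=1$, the constant $\sigma$ is not new. Chen and Shao (1997), developing the umbrella sampling of Torrie and Valleau (1977), showed that draws proportional to $|p_1-p_0|$ give asymptotic variance $\|p_1-p_0\|_1^2/n$. They also proposed a two-stage implementation. Guédon, Baey and Kuhn (2024) reach the same asymptotic variance by stochastic approximation, under regularity conditions. Chehab, Hyvärinen and Risteski (2023) show that an arithmetic path, reparameterized using the true ratio, approaches (1) when the overlap vanishes.

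If draws are restricted to a Gibbs family, the worst-case order of the sample size for one ratio is determined by the results of Guo, Liu, Yang, Yin and Zhang (2026) and the work cited there.

### 3.2 Several Ratios

The choice of one sampling density for several targets has a long history. See Evans (1963), Madras and Piccioni (1999) and, for losses that include a maximum over targets, Beh and Morio (2026). Lemma 1 belongs to this line of work, and we claim no novelty for it. Its optimal density depends on all the $z_k$ and on a least favorable $\nu$. Sensitivity sampling (Langberg and Schulman, 2010) gives finite-sample guarantees in terms of $M$, but starts from a known bound on $\bar p$, which again involves the $z_k$.

Methods that learn their weights during the simulation include those of Wang and Landau (2001) and Tan (2017). For least squares approximation, Herremans and Adcock (2025) refine a sampling envelope iteratively. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) prove consistency and asymptotic variance bounds for a whole marginal likelihood surface.

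The closest finite-sample result we know is that of Micaletto (2026, Theorems 13 and 14). For a fixed allocation of draws among the $p_k$ themselves, that paper bounds the error of the multistate estimator of Kong et al. (2003) and Shirts and Chodera (2008). It also gives a local lower bound for one contrast, sharp up to a constant factor. Its condition on the sample size requires at least order $K^2$ draws.

We use the more powerful sampler that underlies (1), and we optimize over all adaptive designs. Our condition requires order $M\ell$ draws, which may be far fewer than $K$. Our leading constant is exact, and we identify a second term that no design avoids.

## 4. A THEORETICAL INVESTIGATION OF THE ACHIEVABLE ERROR

Throughout, $0<\rho\le1/10$, $B\ge1$ and $\ell=\log\{(K+1)Bn\}$.

### 4.1 An Upper Bound without Known Constants

**THEOREM 1.** *There is an absolute constant $C$ for which the following holds. The procedure of Section 5 uses only $q_0,\ldots,q_K$, $B$, $\rho$ and $n$. If*

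$$\max_k|\lambda_k|\le B\qquad\text{and}\qquad n\ge C\rho^{-3}M\ell, \tag{4}$$

*then it satisfies*

$$e_n(\mu)\le(1+C\rho)\frac{\sigma}{\sqrt n}+\frac{CM\sqrt\ell}{\rho n}. \tag{5}$$

*Under the same conditions, with probability at least $1-n^{-2}$,*

$$\max_k|\hat\lambda_k-\lambda_k|\le C\left(\sigma\sqrt{\frac\ell n}+\frac{M\ell}{\rho n}\right). \tag{6}$$

No overlap, smoothness or moment condition is imposed. The constants $z_k$ may differ by a factor $e^B$, and only $\log B$ enters the cost. For a fixed family no prior bound is needed in the limit: the choices $B=n$ and $\rho=n^{-1/4}$ give $\limsup_n\sqrt n\,e_n(\mu)\le\sigma$.

The theorem also applies to a function $\log z(\theta)$ with a known Lipschitz constant on a fixed bounded subset of $\mathbb R^d$. A grid fine enough to contribute error $1/n$ has $\log K=O(d\log n)$.

### 4.2 Lower Bounds around Every Family

Fix the functions $q_k$ and a measure $\mu$. Let $\mathcal N$ consist of the measures $(h_1+h_2)\mu$, where $h_1$ and $h_2$ are bounded and

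$$|h_1-1|\le\rho,\qquad h_2\ge0,\qquad\int h_2\,\bar p\le\frac Mn.$$

The local minimax error is

$$e_n^*=\inf_{\text{procedures}}\ \sup_{\mu'\in\mathcal N}e_n(\mu').$$

Here the procedure may even know the center $\mu$. The quantities $\sigma$ and $M$ refer to that center.

**THEOREM 2.** *For every family, every $\mu$ and every $n\ge1$,*

$$e_n^*\ge(1-8\rho)\frac\sigma{\sqrt n}-\frac M{\rho^2n}. \tag{7}$$

*If $M\ge3/2$, then also*

$$e_n^*\ge\frac1{250}\min\left(1,\frac Mn\right). \tag{8}$$

The condition $M\ge3/2$ holds whenever two of the densities are at total variation distance at least $1/2$. Under (4), neither $\sigma$ nor $M$ can be much larger in $\mathcal N$ than at its center, so the two theorems fit together.

**COROLLARY 1.** *Suppose that $\max_k|\lambda_k|\le B-1$ and $n\ge C\rho^{-3}M\ell$. Then the bound (5), with a larger $C$, holds for $e_n^*$. If also $M\ge3/2$, there are positive constants $c_\rho$ and $C_\rho$, depending only on $\rho$, such that*

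$$c_\rho\left(\frac\sigma{\sqrt n}+\frac Mn\right)\le e_n^*\le C_\rho\left(\frac\sigma{\sqrt n}+\frac{M\sqrt\ell}n\right). \tag{9}$$

These bounds say when the optimum of Lemma 1 can be attained. Consider a sequence of problems with $\max_k|\lambda_k|\le B-1$, in which the family may change with $n$.

- If $n\sigma^2/(M^2\ell)\to\infty$, then $n/(M\ell)\to\infty$ by (3). Letting $\rho\to0$ slowly enough, we obtain $\sqrt n\,e_n^*/\sigma\to1$.
- If $n\ge M\ge3/2$ and $n\sigma^2/M^2\to0$, then (8) gives $\sqrt n\,e_n^*/\sigma\to\infty$.

The two sides of (9) differ by the factor $\sqrt\ell$ in the second term. This factor cannot be deleted from Theorem 1.

**PROPOSITION 1.** *Let $n\ge2$ and $1\le N\le\sqrt n$ be integers. There is a family with $K=n^N$ and a finite set of base measures, each with $\max_k|\lambda_k|\le1$, $M\le3$ and $\sigma\le3/\sqrt n$, such that every procedure has $e_n(\mu)\ge\sqrt N/(40n)$ for one of these measures.*

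In this example $\sigma/\sqrt n+M/n\le6/n$, and $\ell\le3N\log n$ when $B=1$. Hence no bound of the form (5) can replace $\sqrt\ell$ by a factor of smaller order than $\sqrt{\ell/\log n}$.

### 4.3 Comparison with the Optimal Path

Let $p(\omega|\theta)$, $0\le\theta\le1$, be jointly measurable and absolutely continuous in $\theta$ for each $\omega$. Let $I(\theta)$ be its Fisher information, and suppose that $0<L=\int_0^1\sqrt{I(\theta)}\,d\theta<\infty$.

With the best density for $\theta$, path sampling estimates the endpoint log ratio $\lambda$ with variance

$$\frac1n\left[\left(\int_0^1\sqrt{I(\theta)+\{(\log z)'(\theta)\}^2}\,d\theta\right)^2-\lambda^2\right]\ge\frac{L^2}n.$$

The expression is equation (41) of Gelman and Meng (1998), and the inequality is Minkowski's.

**COROLLARY 2.** *For any grid $0=\theta_0<\cdots<\theta_K\le1$ on such a path,*

$$M\le1+\frac L2,\qquad\sigma^2\le2L\sin\frac{\min(L,\pi)}2. \tag{10}$$

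*In particular, $\sigma^2<L^2$ and $\sigma^2\le2L$.*

**PROOF.** The Cauchy–Schwarz inequality gives $\iint|\partial_\theta p|\,d\mu\,d\theta\le L$, and hence $\|F\|_1\le L$. The positive and negative parts of $\partial_\theta p$ have equal double integrals. Since $\bar p\le p_0+\int_0^1(\partial_\theta p)_+\,d\theta$, the bound on $M$ follows.

The curve $\theta\mapsto\sqrt{p(\cdot|\theta)}$ has length at most $L/2$ on the unit sphere of $L^2(\mu)$. The angle $a$ between $\sqrt{p_k}$ and $\sqrt{p_0}$ is therefore at most $\min(L,\pi)/2$, and

$$\|f_k\|_1\le\|\sqrt{p_k}-\sqrt{p_0}\|_2\,\|\sqrt{p_k}+\sqrt{p_0}\|_2=2\sin a.$$

Now apply (3). □

The functions $\{(1-\theta)\sqrt{q_0}+\theta\sqrt{q_1}\}^2$ pass through the same normalized densities as the optimal path behind (1), and for them $L=4\alpha_H$. On any grid along this path, when $p_0\ne p_1$,

$$\sigma^2\le8\alpha_H\sin(2\alpha_H)<16\alpha_H^2.$$

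Thus a single run estimates every constant on the grid with a smaller leading error than (1) gives for the endpoints alone. On long paths the leading squared error drops from order $L^2/n$ to at most $2L/n$. These gains are obtained with draws from densities off the path.

### 4.4 Two Theoretical Illustrations

*Normal densities.* Take the densities $N(\theta,I_d)$, with $\theta$ on an equally spaced product grid in $[0,D]^d$ and $\theta_0=0$. As the mesh tends to zero, $M$ tends to $(1+D/\sqrt{2\pi})^d$.

Let $s_d=\max_\nu\int(\sum_k\nu_kp_k^2)^{1/2}$, with $\nu$ ranging over the whole grid. The triangle inequality gives $|\sigma-s_d|\le1$. The duality in Lemma 1 holds with $p_k$ in place of $f_k$, and product choices of $\nu$ and $\pi$ show that $s_d=s_1^d$.

In one dimension, $p_k^2$ is $1/(2\sqrt\pi)$ times the $N(\theta_k,1/2)$ density. Using the Cauchy–Schwarz inequality on $[0,D]$ and the bound $\bar p$ outside it, we get $s_1\le\{D/(2\sqrt\pi)\}^{1/2}+1$. For uniform $\nu$, the limiting mixture of the $N(\theta_k,1/2)$ densities is at most $1/D$, so its square root has integral at least $\sqrt D$. Fatou's lemma gives $\liminf s_1\ge\{D/(2\sqrt\pi)\}^{1/2}$.

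Letting the mesh tend to zero and then $D\to\infty$, with $d$ fixed, we find

$$\sigma^2\sim\left(\frac D{2\sqrt\pi}\right)^d,\qquad\frac{M^2}{\sigma^2}\sim2^{d/2}M.$$

For $d=1$, the largest mean squared error over the whole curve has leading term about $0.28D/n$. Path sampling through the same densities has variance $D^2/n$ at the far end (Gelman and Meng, 1998, Table 1, row V).

*A long middle range.* On $\{0,\ldots,K\}$, let $p_0$ be the point mass at $0$, and let $p_k$ move mass $K^{-1/2}$ from $0$ to $k$. Then $M=1+\sqrt K$ and $\sigma=1+K^{-1/2}$. With $n$ of order $K^{3/4}$, Lemma 1 suggests a mean squared error of order $K^{-3/4}$. By (8), the local minimax mean squared error is at least of order $K^{-1/2}$.

## 5. AN IMPLEMENTATION IN THREE STAGES

Multiplying $\mu$ by a constant changes neither the draws nor $\lambda_k$, $\sigma$ and $M$. In analyzing the procedure we therefore take $z_0=1$, so that $p_0=q_0$.

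Set $n_1=\lfloor\rho n\rfloor$, $n_3=n-2n_1$ and $m=\lceil C_1\ell\rceil$, where $C_1$ is a large absolute constant. The first two stages receive $n_1$ draws each, and the third receives $n_3$. If the first stage exceeds its allowance, or any step is undefined, the procedure reports zeros.

### 5.1 A Noisy Bisection

We use the probabilistic bisection of Horstein (1963). See Karp and Kleinberg (2007) for noisy search with monotone response probabilities.

Suppose that a query at $s\in[-R,R]$ returns $Y\in[-1,1]$ with conditional mean $\psi(s)$, where $\psi$ is nondecreasing. Start with the uniform density $\varphi_1$ on $[-R,R]$. For $t=1,\ldots,m$, query the median $s_t$ of $\varphi_t$ and put

$$\varphi_{t+1}(x)=\varphi_t(x)\{1+Y_t\operatorname{sgn}(s_t-x)/16\}.$$

Return a median $\hat s$ of $s_1,\ldots,s_m$.

**LEMMA 2.** *Suppose that $|\psi|\le1/32$ on a subinterval of length $\Delta$, and that $m\ge256\log(2R/\Delta)$. Then $|\psi(\hat s)|\le1/2$ with probability at least $1-e^{-m/512}$.*

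### 5.2 First Stage: Filling the Envelope by Layers

Locating the constants one at a time would take at least $K$ draws. Instead we build a function $W$ in layers, each of volume about one, and scatter points under its graph. The same points measure all the $q_k$. Each new layer is lowered enough to remain below a constant multiple of $\bar p$, so only $O(M)$ layers can be added. The gradual filling is reminiscent of the methods of Wang and Landau (2001) and Laio and Parrinello (2002).

Let

$$\mathcal C=\{2^j:j\in\mathbb Z,\ |j|\le\lceil2B\rceil+4\},\qquad R=3B+\log(K+1)+7.$$

Start with $W_0=0$ and no stored points. At the start of round $i$, let $N_i(u)$ count the stored points $(\omega,y)$ with $y<u(\omega)$. Round $i=0,1,\ldots$ has three steps.

1. For $k=0,\ldots,K$, let $c_k$ be the least $c\in\mathcal C$ with $N_i(cq_k)\ge m$. If there is none, let $c_k=\max\mathcal C$. Put $G=\max_kc_kq_k$.
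2. Put $u_s=(e^sG-W_i)_+$ and run the bisection to obtain $\hat s$. A query at $s$ draws from $u_s+q_0$ and returns the value of $(u_s-q_0)/(u_s+q_0)$ at the draw.
3. If $\hat s\ge0$, stop and return the $c_k$, $G$ and $J=i+1$. Otherwise put $W_{i+1}=W_i+u_{\hat s}$ and store $m$ new points. For each, draw $\omega$ from $u_{\hat s}$ and then $y$ uniformly from $[W_i(\omega),W_{i+1}(\omega)]$.

A round uses at most $2m$ draws.

**LEMMA 3.** *Suppose that $\max_k|\lambda_k|\le B$ and that this stage is run with no limit on draws. With probability at least $1-e^{-3\ell}$ it stops with*

$$J\le64M,\qquad\int G\le3J,\qquad\frac1{12}\le c_kz_k\le21\quad\text{for all }k.$$

Thus $O(M\ell)$ draws determine all the ratios up to a constant factor.

### 5.3 Second Stage: Bracketing the Differences

Make $n_1$ draws from $G$, and let $\hat a_k$ be the sample mean of $c_kq_k/G$. Define

$$\tilde z_k=\frac{\hat a_k/c_k}{\hat a_0/c_0},\qquad\tilde p_k=\frac{q_k}{\tilde z_k},\qquad\varepsilon=63\sqrt{\frac{J\ell}{n_1}},$$

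$$b_k=|\tilde p_k-q_0|+\varepsilon\tilde p_k,\qquad\bar b=\max(q_0,b_1,\ldots,b_K).$$

With high probability, $b_k$ is a computable upper bound on $|f_k|$.

### 5.4 Third Stage: Balancing the Variances

We do not estimate the least favorable $\nu$. Instead we move weight toward the ratios that have accumulated the most variance, by the multiplicative weights method (see Arora, Hazan and Kale, 2012). We also add a defensive term in the sense of Hesterberg (1995).

Put $\beta=\rho^{-1}\sqrt{\ell/n_3}$ and $\nu_{1k}=1/K$. For $t=1,\ldots,n_3$, draw $\omega_t$ from

$$w_t=\Big(\sum_{k=1}^K\nu_{tk}b_k^2\Big)^{1/2}+\beta\bar b.$$

Then update the probability vector by

$$\nu_{t+1,k}\propto\nu_{tk}(1+\rho\beta^2x_{tk}),\qquad x_{tk}=\frac{b_k(\omega_t)^2}{w_t(\omega_t)^2}.$$

The estimate $\hat\lambda_k$ is the projection onto $[-B,B]$ of

$$\log\frac{\sum_tq_k(\omega_t)/w_t(\omega_t)}{\sum_tq_0(\omega_t)/w_t(\omega_t)}. \tag{11}$$

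The integrals of the $w_t$ vary with $t$, but (11) does not need them.

## 6. SUMMARY AND FURTHER RESEARCH

With exact draws and an unknown base measure, the achievable error for a family of normalizing constants has leading term $\sigma/\sqrt n$. For $M\ge3/2$, and under the conditions of Corollary 1, it has a second term between the orders $M/n$ and $M\sqrt\ell/n$. One procedure attains the upper bound for all such families without being told $\sigma$, $M$ or any $z_k$.

Several questions remain. We have not determined the exact logarithmic factor for each family, nor the second term when $M$ is close to one. Our absolute constants are large, and we have not tried to reduce them. Finally, as in (1), we count draws and not the work needed to make them. Evaluating $w_t$ involves all the $q_k$, and $w_t$ may be multimodal. A theory that charges for Markov chain sampling could favor different designs.

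## APPENDIX

### A.1 Proof of Lemma 2

Because $s_t$ is the median of $\varphi_t$, each $\varphi_{t+1}$ is a probability density. Let $\mathcal I$ be the given subinterval, and put $\chi(s)=\Delta^{-1}\int_{\mathcal I}\operatorname{sgn}(s-x)\,dx$.

Jensen's inequality gives $\Delta^{-1}\int_{\mathcal I}\log\varphi_{m+1}(x)\,dx\le\log(1/\Delta)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, it follows that

$$\sum_tY_t\chi(s_t)\le\frac m{16}+16\log\frac{2R}\Delta\le\frac m8.$$

The variables $\chi(s_t)\{\psi(s_t)-Y_t\}$ are martingale differences with conditional range at most $2$. By the Hoeffding–Azuma inequality, their sum is at most $m/16$ except with probability $e^{-m/512}$.

If $|\psi(s)|>1/32$, monotonicity gives $\chi(s)=\operatorname{sgn}\psi(s)$. Hence $\chi(s)\psi(s)\ge|\psi(s)|-1/16$ for every $s$. Combining these bounds gives $\sum_t|\psi(s_t)|\le m/4$. By monotonicity again, at least half of the terms are at least $|\psi(\hat s)|$. Therefore $|\psi(\hat s)|\le1/2$. □

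### A.2 Proof of Lemma 3

*The counts.* Let $v_j=\int(W_{j+1}-W_j)$ be the volume of layer $j$. For a fixed function $u$, the count $N_i(u)$ is a sum of indicators whose conditional means add up to

$$A_i(u)=\sum_{j<i}\frac m{v_j}\int\{\min(u,W_{j+1})-\min(u,W_j)\}.$$

For $\eta=\pm1$, the process $\exp\{\eta N_i(u)-(e^\eta-1)A_i(u)\}$ is a nonnegative supermartingale. We apply the maximal inequality to each $u=cq_k$ with $c\in\mathcal C$, noting that $|\mathcal C|\le15B$. Except with probability $30B(K+1)e^{-m/2}$, we obtain

$$N_i(u)\le2A_i(u)+m/2,\qquad A_i(u)\le2N_i(u)+m \tag{12}$$

for all these $u$ and all $i$.

Call round $i$ *regular* if (12) holds at index $i$, all earlier layers have $v_j\in[1/3,3]$, and $W_i\le21\bar p$. Regularity is determined before the draws of that round. Round $0$ is regular.

In a regular round, $A_i(u)$ lies between $m/3$ and $3m$ times $\int\min(u,W_i)$. By (12), that integral is at least $1/12$ if $N_i(u)\ge m$, and at most $9$ if $N_i(u)<m$. We claim that

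$$c_kz_k\ge\frac1{12},\qquad\int\min(c_kq_k,W_i)\le18. \tag{13}$$

If no element of $\mathcal C$ qualifies in step 1, then $c_kz_k\ge16$ and the integral is at most $9$. Otherwise $N_i(c_kq_k)\ge m$, which gives the first inequality. Since $z_k\min\mathcal C\le1/16$, the number $c_k/2$ then belongs to $\mathcal C$ and does not qualify. The second inequality follows from $\min(c_kq_k,W_i)\le2\min(c_kq_k/2,W_i)$.

*The bisection.* In a regular round put $v(s)=\int u_s$. This function is continuous and nondecreasing, and a query has mean $\psi(s)=\{v(s)-1\}/\{v(s)+1\}$. We have

$$\frac1{12}\le\int G\le32(K+1)e^{3B},\qquad\int W_i\le21(K+1).$$

It follows that $v(-R)<1<v(R-1)$. Choose $s^*\in[-R,R-1]$ with $v(s^*)=1$, and let $\Delta=1/\{1000(K+1)\}$. The pointwise bound

$$u_{s^*+\Delta}\le e^\Delta u_{s^*}+(e^\Delta-1)W_i$$

gives $v(s^*+\Delta)\le1+44(K+1)\Delta=1.044$. Thus $0\le\psi\le1/32$ on $[s^*,s^*+\Delta]$.

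Since $\log(2R/\Delta)\le C\ell$, Lemma 2 applies when $C_1$ is large. It gives $v(\hat s)\in[1/3,3]$, except with conditional probability $e^{-m/512}$.

*The new layer.* Suppose that $v(\hat s)\in[1/3,3]$ in a regular round, and put $a=\min(1,e^{\hat s})$. Then $\int(aG-W_i)_+\le3$. By (13), for every $k$,

$$ac_kz_k=\int\min(ac_kq_k,W_i)+\int(ac_kq_k-W_i)_+\le21. \tag{14}$$

Hence $aG\le21\bar p$. If the stage does not stop, then $W_{i+1}=\max(W_i,aG)\le21\bar p$, so the next round is regular whenever (12) holds. In that case we also have

$$\frac{i+1}3\le\int W_{i+1}\le21M.$$

*Conclusion.* Outside an event of probability

$$30B(K+1)e^{-m/2}+64Me^{-m/512},$$

the bounds (12) always hold, and the bisection succeeds in every regular round among the first $\lfloor64M\rfloor$. This probability is at most $e^{-3\ell}$ when $C_1$ is large. By induction, every round is then regular and the stage stops with $J\le63M+1\le64M$.

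In the last round $a=1$. The bounds on $c_kz_k$ follow from (13) and (14), and $\int G\le\int W_{J-1}+3\le3J$. □

### A.3 Proof of Theorem 1

We take the constant in (4) sufficiently large. Then $n_1\ge\rho n/2$, and on the event of Lemma 3 the first stage uses at most $128Mm\le n_1$ draws.

*The second stage.* On that event,

$$\varepsilon\le713\sqrt{\frac{M\ell}{\rho n}}\le\min(\rho,\,713\beta M).$$

The variable $c_kq_k/G$ takes values in $[0,1]$ and has mean $a_k=c_kz_k/\int G\ge1/(36J)$. The multiplicative Chernoff bound gives

$$\Pr(|\hat a_k/a_k-1|>\varepsilon/3)\le2\exp(-n_1a_k\varepsilon^2/27)\le2e^{-4\ell}.$$

Let $\mathcal E$ be the event that the conclusions of Lemma 3 hold and none of these $K+1$ deviations occurs. On $\mathcal E$, both $\tilde z_k/z_k$ and its reciprocal are within $\varepsilon$ of one. Thus $|p_k-\tilde p_k|\le\varepsilon\tilde p_k$ and $\tilde p_k\le2p_k$. Consequently,

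$$|f_k|\le b_k\le|f_k|+4\varepsilon p_k\le(1+4\varepsilon)|f_k|+4\varepsilon p_0,\qquad\bar b\le2\bar p. \tag{15}$$

We now condition on an outcome of the first two stages that lies in $\mathcal E$. By (15), the triangle inequality and (2), every $w_t$ satisfies

$$\int w_t\le(1+4\varepsilon)\sigma+4\varepsilon+2\beta M\le Z,\qquad Z:=(1+4\rho)\sigma+3000\beta M. \tag{16}$$

Condition (4) makes $\beta^2M$ smaller than any prescribed absolute constant. Since $\sigma\le\sqrt{2M}$, we may assume

$$\beta Z\le1/8. \tag{17}$$

*The accumulated squares.* By construction, $0\le x_{tk}\le\beta^{-2}$ and $\sum_k\nu_{tk}x_{tk}\le1$. Each normalizing factor in the update is therefore at most $1+\rho\beta^2$. Since the final weights are at most one,

$$\frac1K\prod_t(1+\rho\beta^2x_{tk})\le(1+\rho\beta^2)^{n_3}.$$

Take logarithms and use $\log(1+y)\ge y/(1+\rho)$ for $0\le y\le\rho$. For every $k$ and every sequence of draws, we obtain

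$$\sum_tx_{tk}\le(1+\rho)\left(n_3+\frac{\log K}{\rho\beta^2}\right)\le(1+\rho)^2n_3. \tag{18}$$

Put

$$X_{tk}=\frac{f_k(\omega_t)}{w_t(\omega_t)},\qquad S_k=\sum_tX_{tk},\qquad Q=\sum_t\frac{p_0(\omega_t)}{w_t(\omega_t)}.$$

Expression (11) equals $\lambda_k+\log(1+S_k/Q)$.

*The numerator.* By (15), $|f_k|\le w_t/\beta$. Since $\int f_k=0$, the $X_{tk}$ are bounded martingale differences, whatever the value of $\int w_t$. They satisfy $X_{tk}^2\le x_{tk}$, so (18) gives

$$ES_k^2\le(1+\rho)^2n_3. \tag{19}$$

Let $\eta=\rho\beta=\sqrt{\ell/n_3}$, so that $|\eta X_{tk}|\le\rho$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ shows that $\exp(\pm\eta S_k-\eta^2\sum_tX_{tk}^2)$ has mean at most one. By Markov's inequality and (18), except with probability $2Ke^{-4\ell}$,

$$\max_k|S_k|\le\eta(1+\rho)^2n_3+\frac{4\ell}\eta\le6\sqrt{n_3\ell}. \tag{20}$$

*The denominator.* The variables $\beta p_0(\omega_t)/w_t(\omega_t)$ lie in $[0,1]$. By (16), their conditional means are at least $\beta/Z$. Hence

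$$Ee^{-\rho\beta Q}\le\exp\{-(1-e^{-\rho})n_3\beta/Z\}.$$

Markov's inequality then gives

$$Q\ge(1-\rho)n_3/Z, \tag{21}$$

except with probability $\exp\{-\rho^2n_3\beta/(2Z)\}=\exp\{-\ell/(2\beta Z)\}$. By (17), this is at most $e^{-4\ell}$.

*Conclusion.* When (20) and (21) hold, we have $|S_k|/Q\le6\rho\beta Z/(1-\rho)\le\rho$. Projection onto $[-B,B]$ cannot increase the error, so

$$|\hat\lambda_k-\lambda_k|\le\frac{Z|S_k|}{(1-\rho)^2n_3}. \tag{22}$$

The exceptional events from all three stages have total probability at most $6e^{-3\ell}\le e^{-2\ell}\le n^{-2}$. Equations (20) and (22) prove (6).

On the exceptional events the error is at most $2B$, and $2Be^{-\ell}\le1/n$. Equations (19) and (22) therefore give

$$e_n(\mu)\le\frac{(1+\rho)Z}{(1-\rho)^2\sqrt{n_3}}+\frac1n.$$

Substituting the definitions of $Z$ and $\beta$, and using $n_3\ge(1-2\rho)n$, proves (5). □

### A.4 Proof of Theorem 2

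Fix a procedure. Its *record* consists of its random numbers and its draws. Let $\pi_t$ be the conditional law of draw $t$ under $\mu$. For $h\mu\in\mathcal N$, the likelihood ratio of the record with respect to its law under $\mu$ is

$$\mathcal L_h=\prod_t\frac{h(\omega_t)}{\int h\,d\pi_t}. \tag{23}$$

Blanks contribute a factor one, because $h$ is bounded above and away from zero.

Put $\zeta_k=\int hp_k$. Under $h\mu$, the $k$th log ratio is $\lambda_k+\log(\zeta_k/\zeta_0)$, and $f_k$ is replaced by

$$f_k^h=\frac{p_k}{\zeta_k}-\frac{p_0}{\zeta_0}=\frac{f_k}{\zeta_k}-\frac{p_0}{\zeta_0\zeta_k}\int(h-1)f_k. \tag{24}$$

**Proof of (7).** We first reduce the number of ratios by Maurey's sampling argument (Pisier, 1981). We then use the argument of the multivariate van Trees inequality (Gill and Levit, 1995). The reduction is what keeps $K$ out of the bound.

If $\rho^4n<1$, the right side of (7) is negative, because $\sigma\le M$. Otherwise put $N=\lceil\rho^4n\rceil\le2\rho^4n$.

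Sample $k_1,\ldots,k_N$ independently from a maximizing $\nu$ in (2), and let $g=(N^{-1}\sum_if_{k_i}^2)^{1/2}$. At each point, $g^2$ has mean $g_\nu^2$ and variance at most $\bar p^{\,2}g_\nu^2/N$. Where $g_\nu>0$, it follows that

$$E|g-g_\nu|\le\frac{E|g^2-g_\nu^2|}{g_\nu}\le\frac{\bar p}{\sqrt N}.$$

Where $g_\nu=0$ we have $g=0$. We can therefore fix the indexes so that

$$\sigma-M/\sqrt N\le\int g\le\sigma. \tag{25}$$

Define $\phi_i=f_{k_i}/(\sqrt N\,g)$ where $g>0$, and $\phi_i=0$ elsewhere. The vector $\phi$ has length one where $g>0$. For $\xi\in\mathbb R^N$, let

$$h_\xi=1+\rho\sin(\langle\xi,\phi\rangle/\rho).$$

Every $h_\xi\mu$ belongs to $\mathcal N$. Write $\lambda_k(\xi)$ for its log ratios, and give the coordinates of $\xi$ independent centered normal priors of variance $\rho^3$.

Differentiating under the integral gives

$$\partial_i\lambda_k(\xi)=\int f_k^{h_\xi}\,\phi_i\cos(\langle\xi,\phi\rangle/\rho).$$

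By (24) and $\|f_k\|_1\le\sigma$, we have $|f_k^{h_\xi}-f_k|\le2\rho|f_k|+2\rho\sigma p_0$. Also $N^{-1/2}\sum_if_{k_i}\phi_i=g$. The Cauchy–Schwarz inequality in the index $i$ now yields

$$\frac1{\sqrt N}\sum_i\partial_i\lambda_{k_i}(\xi)\ge\int g\cos(\langle\xi,\phi\rangle/\rho)-4\rho\sigma.$$

Where $g>0$, the prior mean of the cosine is $e^{-\rho/2}$. Thus, by (25),

$$\frac1{\sqrt N}\sum_iE\,\partial_i\lambda_{k_i}(\xi)\ge(1-5\rho)\sigma-\frac M{\rho^2\sqrt n}. \tag{26}$$

Let $U=\nabla_\xi\log\mathcal L_{h_\xi}-\xi/\rho^3$ be the joint score. Given $\xi$, its first term is a sum of martingale differences, obtained by conditionally centering the vectors $\nabla_\xi\log h_\xi(\omega_t)$. These vectors have length at most $1/(1-\rho)$. Consequently,

$$E|U|^2\le\frac n{(1-\rho)^2}+\frac N{\rho^3}\le(1+5\rho)n.$$

We may project $\hat\lambda_k$ onto $[\lambda_k-1,\lambda_k+1]$, since this cannot increase its error under any $h_\xi\mu$. The likelihood and the $\lambda_k(\xi)$ are bounded and have bounded derivatives. Integration by parts in $\xi_i$ therefore gives

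$$E[\{\hat\lambda_{k_i}-\lambda_{k_i}(\xi)\}U_i]=E\,\partial_i\lambda_{k_i}(\xi).$$

By the Cauchy–Schwarz inequality, the left side of (26) is at most $\sqrt{(1+5\rho)n}\,\sup_{\mu'\in\mathcal N}e_n(\mu')$. Since $(1-5\rho)/\sqrt{1+5\rho}\ge1-8\rho$, this proves (7).

**Proof of (8).** Partition the space into sets $A_0,\ldots,A_K$ with $p_k=\bar p$ on $A_k$. Put $a_k=\int_{A_k}\bar p$ and $d_k=\int_{A_k}p_0$, so that $\sum_ka_k=M$ and $\sum_kd_k=1$. Let

$$\mathcal K=\{k:a_k>0,\ d_k\le4a_k/5\}.$$

Then $0\notin\mathcal K$, and $a:=\sum_{k\in\mathcal K}a_k\ge M-5/4\ge M/6$.

Put $\delta=\min(1,M/n)/12$. For $k\in\mathcal K$, the measure $\mu_k=(1+\delta1_{A_k}/a_k)\mu$ belongs to $\mathcal N$. Passing from $\mu$ to $\mu_k$ raises $\lambda_k$ by at least

$$\log\frac{1+\delta}{1+4\delta/5}\ge\frac\delta6.$$

By (23), the likelihood ratio is at least $1-(\delta/a_k)\sum_t\pi_t(A_k)$. The total variation distance between the two laws of the record is therefore at most $(\delta/a_k)E_\mu\sum_t\pi_t(A_k)$. Because the $A_k$ are disjoint, the average of these bounds with weights $a_k/a$ is at most $n\delta/a\le1/2$.

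Choose $k\in\mathcal K$ for which the distance is at most $1/2$. We finish with Le Cam's two-point argument. For any reported value, the two squared errors add up to at least $(\delta/6)^2/2$. Integrate this against the minimum of the two laws, which has mass at least $1/2$. One of the two mean squared errors is then at least $(\delta/6)^2/8$, and (8) follows. □

### A.5 Proof of Corollary 1

The assumptions give $M/n\le\rho$. For $h\mu\in\mathcal N$ we therefore have $1-\rho\le\zeta_k\le1+2\rho$. Each log ratio changes by less than one, and the new value of $M$ is at most $(1-\rho)^{-1}\int h\bar p\le2M$. Moreover,

$$\Big|\int(h-1)f_k\Big|\le\rho\sigma+\frac Mn,\qquad\int hg_\nu\le(1+\rho)\sigma+\frac Mn.$$

By (24) and $\int hp_0=\zeta_0$, the new value of $\sigma$ is at most

$$\frac{(1+2\rho)\sigma+2M/n}{1-\rho}\le(1+4\rho)\sigma+\frac{3M}n.$$

Theorem 1 thus applies throughout $\mathcal N$ and gives the upper bounds.

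For the lower bound in (9), equation (8) gives $M/n\le250e_n^*$. Equation (7) then gives $\sigma/\sqrt n\le5(1+250\rho^{-2})e_n^*$. □

### A.6 Proof of Proposition 1

*The family.* The space consists of a point $0$ and an array of cells $(i,j)$, with $1\le i\le N$ and $1\le j\le n$. Let $q_0$ be the indicator of $\{0\}$. For each $x\in\{1,\ldots,n\}^N$, let $q_x$ be the indicator of $\{0,(1,x_1),\ldots,(N,x_N)\}$.

Put $\delta=1/(4n)$. For $\xi\in\{0,\delta\}^N$, the measure $\mu_{x,\xi}$ has mass $1$ at the point $0$, base mass $1/(Nn)$ at every cell, and extra mass $\xi_i$ at $(i,x_i)$.

Under each of these measures, all the normalizing constants lie in $[1,1+1/n+N\delta]\subset[1,2]$. The total mass is at most $3$, so $M\le3$. For any $\nu$, the point $0$ contributes at most $1/n+N\delta$ to $\int g_\nu$. The extra masses contribute at most $N\delta$. The base masses contribute at most $n^{-1/2}$, by the Cauchy–Schwarz inequality. Hence $\sigma\le3/\sqrt n$.

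*An enlarged record.* Choose $x$ and $\xi$ uniformly and independently. Generate draw $t$ by giving the point $0$, each base mass and each extra mass an independent exponential clock, with rate equal to its mass times the value of $w_t$ there. The first clock to ring determines the draw, which then has the required law. Let $\tau_t$ be the time at which it rings. We omit blanks, and put

$$T_{ij}=\sum_t\tau_tw_t(i,j).$$

After sampling has ended, reveal $x$, the times $\tau_t$ and the identities of the winning clocks. This can only reduce the Bayes risk for estimating $z_x=1+1/n+\sum_i\xi_i$.

The likelihood of the enlarged record factorizes in $\xi_1,\ldots,\xi_N$, so these variables are independent under the posterior. If the extra clock in row $i$ has never won, the posterior odds of $\xi_i=\delta$ are $\exp(-\delta T_{ix_i})$. On the event

$$\mathcal E_i=\{\xi_i=0,\ \delta T_{ix_i}\le1\},$$

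the posterior variance of $\xi_i$ is therefore at least $\delta^2e/(1+e)^2\ge\delta^2/6$.

*The Bayes risk.* The total rate at draw $t$ is at least $\sum_{i,j}w_t(i,j)/(Nn)$. Hence $E\sum_{i,j}T_{ij}\le Nn^2$. Given $\xi_i=0$, the coordinate $x_i$ is uniform and independent of the $T_{ij}$. Markov's inequality gives

$$\sum_i\Pr(\xi_i=0,\ \delta T_{ix_i}>1)\le\frac\delta n\,E\sum_{i,j}T_{ij}\le\frac N4.$$

Thus $\sum_i\Pr(\mathcal E_i)\ge N/4$, and the Bayes mean squared error for $z_x$ is at least $N\delta^2/24$.

After projecting $\hat\lambda_x$ onto $[0,\log2]$, we have $|e^{\hat\lambda_x}-z_x|\le2|\hat\lambda_x-\lambda_x|$. Some $\mu_{x,\xi}$ therefore satisfies

$$e_n(\mu_{x,\xi})\ge\frac{\sqrt N\,\delta}{2\sqrt{24}}\ge\frac{\sqrt N}{40n}.\qquad\square$$
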